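# Valuation of Gaussian Convex Control Problems in Almost Polynomial Time, up to a Small Change of Volatility

Claude

*Autonomous unpublished manuscript*

We consider finite horizon control problems with finitely many positions and actions, in which an uncontrolled linear Gaussian process of dimension $d$ drives convex Lipschitz rewards. We give a least squares Monte Carlo algorithm which computes a dual upper bound for the value. With probability at least $0.9$, this bound exceeds by at most $\delta$ the value of the same problem with volatility multiplied by $1+\varepsilon$. For fixed $\varepsilon$, the cost is a fixed power of $d$ times $N^{O(\log\log N)}$, where $N$ is proportional to the product of the horizon, the numbers of positions and actions, and the scale of the rewards divided by $\delta$. The proof rests on two results about convexity in Gaussian space: a replacement theorem for Lipschitz convex functions by maxima of few affine functions, and a bound on the Hermite coefficients of polyhedral cones. The algorithm produces values and dual martingales. We do not obtain a policy at the same cost.

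**Index Terms**

Markov Decision, Convex switching systems, Least Squares Monte Carlo, Curse of dimensionality

## I. INTRODUCTION

In the valuation of a storage facility or of an option with several exercise rights, the controller moves between finitely many positions, while prices follow a process of high dimension which he cannot influence. Carmona and Hinz [7] observed that the value functions of such problems are often convex in the price variables. They proposed to build this information into the least squares Monte Carlo method and to select the regression features adaptively. They proved that their scheme with a fixed dictionary has a fixed point, and suggested that the approach would remain usable in dimensions where other methods fail. Behind this proposal stands a question of complexity: does convexity allow one to value these problems when both the dimension and the horizon are large?

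The general guarantees known to us are exponential in one of the parameters. Methods based on tangent planes [13], [15] use convexity, but in the worst case the number of planes is exponential in the dimension. Sparse sampling [14] is insensitive to the dimension and exponential in the horizon. The multilevel method of [4] is polynomial in the dimension and the inverse accuracy, with an exponent which deteriorates as the discount factor approaches one. For optimal stopping [12] and some multistage convex programs [8], [27], the horizon enters polynomially, but the bounds are exponential in a power of the inverse accuracy. The neural dual method of [26] gives upper bounds and approximation guarantees for switching problems.

These works aim at the value for one exactly specified volatility. We allow a small relative error in that parameter. This is a natural tolerance for convex problems, whose value increases with volatility (compare [10]), and for which errors are commonly quoted in implied volatility. We show that, for linear Gaussian dynamics and convex Lipschitz rewards, any fixed tolerance of this kind removes all the exponential dependencies together. The cost becomes polynomial in the dimension and of order $N^{O(\log\log N)}$ in the other parameters. No stability, nondegeneracy or controllability is required, and no dictionary has to be supplied.

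Smoothing the value functions and truncating their Hermite expansions, a standard device in learning theory [20], would leave an exponent of order $\log N$. Two further results reduce it to $\log\log N$.

The first replaces a Lipschitz convex function by a maximum of few affine functions. Up to a small mean error, the replacement lies above the function at one volatility and below it at a slightly larger one. This relation survives the Bellman recursion, so the same tolerance serves at every date. The closest result we know is the sparsification of Gaussian suprema in [9], which works at a single volatility and has size bounds at least exponential in the inverse accuracy. Our proof uses balance conditions similar to those of Rochet and Choné [23].

The second result bounds the nuclear norms of the Hermite coefficients of a polyhedral cone, with no condition on the angles between its facets. It plays the role of Mansour's estimate for Boolean formulas [18]. Related bounds are known for the Gaussian perimeter of convex sets [19] and for derivatives of the Gaussian measure of boxes [11].

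The algorithm minimizes the dual bound of [24], [5] over polynomial martingales, as in [17], and stores them as tensor trains, as in [3]. The features are found by a sampled form of the sweep of [21]; see [1] for a related use of such sweeps. The two results above are what prove that small ranks suffice.

The paper is organized as follows. Section II describes the model and states the main theorem. Sections III and IV contain the two results on Gaussian space. Section V combines them to construct a simple dual martingale. Section VI gives the algorithm and completes the proof.

## II. CONVEX SYSTEMS WITH A GAUSSIAN ENVIRONMENT

Let $P$ and $A$ be finite sets of positions and actions, let $\alpha:P\times A\to P$, and fix $p_1\in P$. At each date $t=1,\ldots,T$ the controller observes the environment $Z_t\in\mathbb R^d$ and chooses $a_t\in A$. He receives $R_t(p_t,Z_t,a_t)$ and moves to $p_{t+1}=\alpha(p_t,a_t)$. We assume:

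**H1** The functions $z\mapsto R_t(p,z,a)$ are convex and Lipschitz.

**H2** At volatility $\sigma\geq0$, the environment starts from a given point and follows
$$Z_t=B_tZ_{t-1}+\beta_t+\sigma\Sigma_tG_t,$$
where $B_t,\beta_t,\Sigma_t$ are given and $G_1,\ldots,G_T$ are independent standard Gaussian vectors in $\mathbb R^d$.

Write $G=(G_1,\ldots,G_T)$, and let $\mathbb E_t$ denote conditional expectation given $G_1,\ldots,G_t$. Since $Z_t$ is affine in $\sigma G$,
$$R_t(p,Z_t,a)=r_t(p,a,\sigma G),$$
where $r_t(p,a,w)$ is convex in $w$ and depends only on $w_1,\ldots,w_t$. Let $M$ be a known bound for the Euclidean Lipschitz constants of these functions and for the numbers $|r_t(p,a,0)|$. The value is
$$V(\sigma)=\sup\ \mathbb E\sum_{t=1}^T r_t(p_t,a_t,\sigma G),$$
the supremum being over adapted actions. This formula defines an even convex function of $\sigma$, so $V$ is nondecreasing on $[0,\infty)$. We normalize the volatility of interest to $1$.

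**Example.** In the storage problem of [7], $P$ is a set of inventory levels and the reward is $(p-\alpha(p,a))z^{(d)}-c|p-\alpha(p,a)|$. Any Gaussian autoregression for the price $z^{(d)}$ is allowed. One can take for $M$ the capacity times the largest value of $c+|\mathbb EZ_t^{(d)}|+(\operatorname{Var}Z_t^{(d)})^{1/2}$. A discount factor is absorbed into $R_t$.

A *penalty* is a family $m=(m_t(p))$ of square integrable functions of $G$ such that $\mathbb E_tm_t(p)=m_t(p)$ and $\mathbb E_{t-1}m_t(p)=0$. Its dual bound is
$$U(m)=\mathbb E\max_{a_1,\ldots,a_T}\sum_{t=1}^T\big(r_t(p_t,a_t,G)-m_t(p_t)\big). \tag{1}$$
The inner maximum is a deterministic dynamic program on $P$. Under adapted actions, $p_t$ is known at date $t-1$, so the penalty terms have mean zero. Hence $U(m)\geq V(1)$.

We count real arithmetic operations, comparisons, square roots, normal draws and reward evaluations at unit cost. The letter $C$ denotes absolute constants, which may change from line to line.

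**Theorem 1.** *Assume (H1) and (H2). Let $0<\varepsilon\leq1$, $0<\delta\leq M$ and*
$$N=\frac{16\,T|P||A|M}{\varepsilon\delta}.$$
*There is a randomized algorithm of cost at most*
$$d^{\,C}\,N^{\,C\varepsilon^{-1}\log(\varepsilon^{-1}\log N)} \tag{2}$$
*which returns a penalty $m$ and a number $\widehat V$ such that, with probability at least $0.9$,*
$$V(1)\leq U(m)\leq V(1+\varepsilon)+\delta,\qquad |\widehat V-U(m)|\leq\delta.$$

**Remark** A second run, at volatility $1/(1+\varepsilon)$, gives a lower estimate. When both runs succeed, we obtain an interval which contains $V(1)$ and lies within
$$\big[V(1/(1+\varepsilon))-3\delta,\ V(1+\varepsilon)+3\delta\big].$$
By convexity, $V(1+\varepsilon)-V(1)\leq\varepsilon(V(2)-V(1))$. If the functions $r_t(p,a,\cdot)$ are positively homogeneous, then $V(1+\varepsilon)=(1+\varepsilon)V(1)$, and the tolerance is an ordinary relative error.

## III. REPLACEMENT BY POLYHEDRAL FUNCTIONS

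In this section and the next, $G$ is standard Gaussian in $\mathbb R^n$, with law $\mu$. A *polyhedral function* is a maximum of finitely many affine functions $\langle g,z\rangle+c$, called its *pieces*. The *cell* of a piece is the set where it attains the maximum. We discard repeated pieces and pieces whose cell has measure zero.

**Theorem 2.** *Let $0<\varepsilon,\eta\leq1/2$ and $1+\varepsilon\leq\bar s\leq2$, and put $\ell=\log(2n/(\varepsilon\eta))$. For every convex $1$-Lipschitz function $f$ on $\mathbb R^n$, there is a polyhedral function $v$ with at most $\exp(C\varepsilon^{-2}\ell^2)$ pieces such that*
$$\mathbb E(f-v)^+(sG)\leq\eta\quad\text{for all }s\in[1,\bar s-\varepsilon],\qquad \mathbb E(v-f)^+(\bar sG)\leq\eta.$$
*Its slopes lie in the unit ball, and its intercepts lie within $C(\sqrt n+\ell/\varepsilon)$ of $f(0)$.*

The function $v$ need not be close to $f$. For $f(z)=|z|$ and large $n$, a constant will do.

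We first recall some standard facts. For a convex set $Q$ with $\mu(Q)>0$, let $X_Q$ have the law of $G$ conditioned on $Q$. Denote its mean and covariance by $b_Q$ and $\Gamma_Q$, and put
$$D_Q=n-\operatorname{tr}\Gamma_Q,\qquad \kappa_Q=\log(1/\mu(Q)).$$

**G1** By Caffarelli's theorem [6], we can realize $X_Q=\nabla\Psi(G)$ with $0\preceq\nabla^2\Psi\preceq I$. Thus $\Gamma_Q\preceq I$ and $\mathbb Ee^{\langle u,X_Q-b_Q\rangle}\leq e^{|u|^2/2}$. By Jensen's inequality, a probability measure whose density with respect to the law of $X_Q$ is at most $\Lambda$ has mean within $\sqrt{2\log\Lambda}$ of $b_Q$. Applying this with $\mathbb R^n$ as the reference set gives $|b_Q|^2\leq2\kappa_Q$. The Gaussian Poincaré inequality gives
$$\operatorname{tr}\Gamma_Q\leq\mathbb E\operatorname{tr}\big((\nabla^2\Psi)^2\big)\leq\mathbb E\operatorname{tr}\nabla^2\Psi=\mathbb E\langle X_Q,G\rangle,$$
and therefore
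$$\mathbb E|X_Q-b_Q-G|^2\leq D_Q. \tag{3}$$

**G2** The function $s\mapsto\log\mu(sQ)$ is concave on $(0,\infty)$ [22]. Its derivative at $1$ is $n-\mathbb E|X_Q|^2=D_Q-|b_Q|^2$.

**G3** Relative entropy $\operatorname{Ent}$ with respect to $\mu$ is $1$-uniformly displacement convex [25]. Hence, if probability measures $\nu_0,\nu_1$ are carried by convex sets $Q_0,Q_1$ and have means $x_0,x_1$, then
$$\kappa_{(Q_0+Q_1)/2}\leq\tfrac12\operatorname{Ent}(\nu_0)+\tfrac12\operatorname{Ent}(\nu_1)-\tfrac18|x_0-x_1|^2.$$

Theorem 2 will follow from three lemmas. In these, $f$ is polyhedral and $1$-Lipschitz, $\lambda\in[1+\varepsilon/2,2]$, $0<\tau<1/10$ and $\Lambda=1+1/\tau$.

**Lemma 1.** *There is a $1$-Lipschitz polyhedral function $h$ such that*
$$\mathbb E(f-h)^+(G)+\mathbb E(h-f)^+(\lambda G)\leq3\tau\sqrt n,\qquad |h(0)-f(0)|\leq5\sqrt n, \tag{4}$$
*and such that every cell $F$, with slope $g$, has the following properties:*

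- *$\mu(F/\lambda)\geq\mu(F)/\Lambda$;*
- *there are probability measures $\nu_0,\nu_1$, with densities at most $\Lambda$ with respect to the laws of $X_F$ and $X_{F/\lambda}$, whose means satisfy $\lambda x_1=x_0-\theta g$. Here $\theta\geq0$, and $\theta=0$ if $|g|<1$.*

*Proof:* Let $\phi(x)=\tau x+\tau\log(1+e^{x/\tau})$. Then $\phi(x)\geq\tau x+x^+$ and $\tau\leq\phi'\leq1+\tau$. We minimize
$$J(h)=\mathbb E\phi\big((f-h)(G)\big)+\mathbb E\phi\big((h-f)(\lambda G)\big)$$
over the $1$-Lipschitz polyhedral functions with no more pieces than $f$.

Convexity gives $\mathbb Eh(\lambda G)\geq\mathbb Eh(G)$, while $\mathbb Ef(\lambda G)-\mathbb Ef(G)\leq\sqrt n$. So every $h$ with $J(h)\leq J(f)=2\tau\log2$ satisfies the first inequality of (4). The second follows from the Lipschitz bounds. Along a subsequence of a minimizing sequence, the slopes converge, and the intercepts converge in $[-\infty,\infty)$, the largest to a finite limit. Dominated convergence gives a minimizer $h$.

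Almost every point belongs to exactly one cell of $h$, so $J$ is differentiable there in the parameters of each piece. The derivative in the intercept vanishes, which means that the weights
$$\big(\mathbf 1_F\,\phi'(f-h)\big)(G)\quad\text{and}\quad\big(\mathbf 1_F\,\phi'(h-f)\big)(\lambda G)$$
have the same expectation. This proves the first property. Let $\nu_0,\nu_1$ be the laws of $G$ under these weights, normalized. The gradient of $J$ in the slope is a positive multiple of $\lambda x_1-x_0$. Optimality under the constraint $|g|\leq1$ gives the second property. □

**Lemma 2.** *There is $R=C\varepsilon^{-1}\sqrt{\log\Lambda}$ with the following property. Call a cell $F$ of $h$ good if $|b_F|\leq R$ and $D_F\leq R^2$. Then the other cells have total measure at most $3\tau$.*

*Proof:* Put $s=(1+1/\lambda)/2$. Since $\sum_F\mu(sF)=1$, the cells with $\mu(sF)>\Lambda\mu(F)$ have total measure at most $1/\Lambda$.

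Let $g_0$ be the slope of a piece which is maximal at the origin. For each cell,
$$e^{\langle g_0,x_0\rangle^2/4}\leq\Lambda\,\mathbb Ee^{\langle g_0,X_F\rangle^2/4}.$$
The average of the right side over the cells, with weights $\mu(F)$, is at most $\sqrt2\Lambda$. So the cells with $\langle g_0,x_0\rangle^2>8\log\Lambda$ have total measure at most $\sqrt2/\Lambda$. We show that every cell outside these two families is good.

Lemma 1 gives $\operatorname{Ent}(\nu_0)\leq\kappa_F+\log\Lambda$ and $\operatorname{Ent}(\nu_1)\leq\kappa_F+2\log\Lambda$. Since $(F+F/\lambda)/2=sF$ and $\kappa_{sF}\geq\kappa_F-\log\Lambda$, (G3) yields
$$\big|(1-1/\lambda)x_0+(\theta/\lambda)g\big|^2=|x_0-x_1|^2\leq20\log\Lambda. \tag{5}$$
Note that $1-1/\lambda\geq\varepsilon/4$. If $\theta=0$, we conclude that $|x_0|\leq C\varepsilon^{-1}\sqrt{\log\Lambda}$.

If $\theta>0$, then $|g|=1$. Inequality (5) gives the same bound for the component of $x_0$ orthogonal to $g$, and the same upper bound for $\langle g,x_0\rangle$. Since $x_0\in F$, monotonicity of the subdifferential gives $\langle g,x_0\rangle\geq\langle g_0,x_0\rangle\geq-\sqrt{8\log\Lambda}$. So the bound on $|x_0|$ holds in both cases, and by (G1) it also holds for $|b_F|$.

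Finally, (G2) and Lemma 1 give
$$D_F-|b_F|^2\leq\frac{\log\mu(F)-\log\mu(F/\lambda)}{1-1/\lambda}\leq\frac{4\log\Lambda}{\varepsilon}.\qquad\square$$

**Lemma 3.** *There are at most $\exp(CR^2\log\Lambda)$ pieces of $h$, with intercepts within $2R$ of $h(0)$, whose maximum $h'$ satisfies*
$$\mathbb E(h-h')(G)\leq2R\tau+2\sqrt{3\tau n}.$$

*Proof:* Let $\mathcal S$ be the set of slopes of good cells. Take two good pieces $(g,c)$ and $(g',c')$, with cells $F$ and $F'$. Their difference vanishes somewhere on the segment from $b_F$ to $b_{F'}$. Hence
$$|c-c'|\leq R|g-g'|,\qquad\text{and so}\qquad\langle g'-g,z\rangle\leq R|g'-g|\quad\text{for }z\in F. \tag{6}$$
By (3), we can couple $X_F$ and $G$ with $\mathbb E|X_F-G|\leq2R$. Therefore, for every $r>0$,
$$\mathbb E\max_{g'\in\mathcal S,\ |g'-g|\leq r}\langle g'-g,G\rangle\leq3Rr.$$
Sudakov's inequality [16] says that the expected Gaussian maximum over $k$ points at mutual distance at least $r/2$ is at least $r\sqrt{\log k}/C$. So the part of $\mathcal S$ within distance $r$ of $g$ is covered by $\exp(CR^2)$ balls of radius $r/2$ centered in $\mathcal S$. Starting from $r=2$ and iterating, we obtain a $\tau$-net in $\mathcal S$ with at most $\exp(CR^2\log\Lambda)$ points.

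Keep the pieces of this net, and one piece which is maximal at the origin. On a good cell, comparison with the nearest piece of the net, using (6) and $|b_F|\leq R$, bounds the conditional mean of $h-h'$ by $2R\tau$. On the other cells we use $(h-h')(z)\leq2|z|$, Lemma 2 and the Cauchy–Schwarz inequality. The claim on intercepts follows from $c=h(b_F)-\langle g,b_F\rangle$. □

*Proof of Theorem 2:* Put $\eta'=\eta^2/(10\sqrt n)$ and fix $s\in[1,\bar s-\varepsilon]$. Approximate $f$ by a maximum of finitely many tangent planes, including one at the origin, in mean at both volatilities $s$ and $\bar s$. Apply the lemmas to this approximation, rescaled as $z\mapsto f(sz)/s$, with $\lambda=\bar s/s$ and $\tau=(\varepsilon\eta')^2/(Cn)$. Since $h'\leq h$, scaling back gives a function $v_s$ with
$$\mathbb E(f-v_s)^+(sG)+\mathbb E(v_s-f)^+(\bar sG)\leq\eta'.$$
Its pieces satisfy the required bounds, because $\log\Lambda\leq C\ell$.

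Let $v$ be the maximum of the $v_s$ over a grid of mesh $\eta/(4\sqrt n)$, which has at most $5\sqrt n/\eta$ points. The errors at $\bar s$ add up to at most $\eta/2$. The function $s\mapsto\mathbb E(f-v)^+(sG)$ is $2\sqrt n$-Lipschitz and at most $\eta'$ on the grid, so it is at most $\eta$ on the whole interval. □

## IV. HERMITE EXPANSIONS OF CONES

Fix an integer $q\geq1$. A *product* is a function $\psi(z)=\prod_{k=1}^n\psi_k(z_k)$, where each $\psi_k$ is a complex polynomial of degree at most $q$ with Gaussian $L^2$ norm at most $1$. For $y\in L^2(\mu)$, put
$$\|y\|_\times=\sup\{|\langle y,\psi\rangle|:\ \psi\text{ a product}\}.$$
The next theorem controls the low-degree part of a polyhedral function by products, after a slight random scaling of its intercepts.

**Theorem 3.** *Let $K\geq2$, $R\geq1$, $|g_i|\leq L$ and $c_i\in\mathbb R$. Let $G_0$ be a standard normal variable, and define*
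$$u(z)=\mathbb E\max_{i\leq K}\big(\langle g_i,z\rangle+c_i(1+G_0/R)\big).$$
*For $1\leq j\leq q$, the component $u^{(j)}$ of degree $j$ in the Hermite expansion of $u$ satisfies*
$$|\langle y,u^{(j)}\rangle|\leq L\big(q\log K+6q+6R\big)^{7j}\,\|y\|_\times,\qquad y\in L^2(\mu).$$

Let $\varphi$ be the density of $\mu$, and let $H_j=(-1)^j\nabla^j\varphi/\varphi$ be the Hermite tensor of order $j$. Then $u^{(j)}=\langle\mathbb E[uH_j],H_j\rangle/j!$. Write $H_j(Q)=\mathbb EH_j(X_Q)$.

The nuclear norm $\|S\|_*$ of a tensor is the least sum of absolute coefficients in a decomposition of $S$ into tensor products of unit vectors. It does not increase under symmetrization, or when a contraction is applied to one factor. A *cone with apex $a$* is a polyhedron with nonempty interior whose bounding hyperplanes all pass through $a$.

We use an elementary inequality. If $0\leq w_i\leq\pi_i$ for $i\leq K$, and $x\geq k\geq0$, then
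$$\sum_iw_i\big(x+\log^+(1/\pi_i)\big)^k\leq\Big(1+\sum_iw_i\Big)(x+\log K)^k. \tag{7}$$
The terms with $\pi_i\geq1/K$ are bounded directly. Each other term is at most $(x+\log K)^k/K$, because $\pi\mapsto\pi(x+\log(1/\pi))^k$ is nondecreasing on $(0,1]$.

**Lemma 4.** *In any dimension, a cone $Q$ with at most $K$ facets and an apex $a$ with $|a|\leq R$ satisfies*
$$\|H_j(Q)\|_*\leq\big(\kappa_Q+j\log K+6q+6R\big)^{6j},\qquad0\leq j\leq q.$$

*Proof:* We argue by induction on $j$, in all dimensions at once. The case $j=0$ and the case of dimension zero are trivial. Put $X=\kappa_Q+j\log K+6q+6R$, so that $X\geq12$, and drop the index $Q$ from $b,\Gamma,D,\kappa$.

Let $Q_i$ be the facets, $\omega_i$ their outer unit normals, and $\pi_i=\mu(Q)^{-1}\int_{Q_i}\varphi$. The distance from $b$ to the hyperplane of $Q_i$ is $d_i=\langle\omega_i,a-b\rangle$. The divergence theorem, applied to $\varphi$, to $(z-b)\varphi$ and to $H_{j-1}\varphi$, gives
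$$\sum_i\pi_i\omega_i=-b,\qquad\sum_i\pi_id_i=D,\qquad H_j(Q)=-\sum_i\pi_i\,\omega_i\otimes S_i, \tag{8}$$
where $S_i$ is the average of $H_{j-1}$ on $Q_i$ with weight $\varphi$. The first two identities and (G1) show that
$$D=|b|^2-\langle a,b\rangle\leq2\kappa+R\sqrt{2\kappa}\leq X^2.$$
This is the step for which we need a cone.

The variable $\langle\omega_i,a-X_Q\rangle$ is nonnegative and has a log-concave density. The standard deviation of such a variable is at most its mean [2]. Thus $|\Gamma\omega_i|\leq|\Gamma^{1/2}\omega_i|\leq\min(1,d_i)$, and
$$w_i:=\pi_i|\Gamma\omega_i|\leq\pi_i,\qquad\sum_iw_i\leq D\leq X^2. \tag{9}$$

Next we bound $S_i$. Write $Q_i=x_i\omega_i+Q_i'$. Here $|x_i|\leq R$, and $Q_i'$ is a cone in $\omega_i^\perp$ which satisfies the hypotheses of the lemma. Its Gaussian measure in that subspace is at least $\pi_i\mu(Q)$. Put $X_i=X-\log K+\log^+(1/\pi_i)$. By induction, $\|H_k(Q_i')\|_*\leq X_i^{6k}$ for $k<j$.

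The tensor $S_i$ is the symmetrization of
$$\sum_{k=0}^{j-1}\binom{j-1}{k}\mathrm{He}_k(x_i)\,\omega_i^{\otimes k}\otimes H_{j-1-k}(Q_i'),$$
where $\mathrm{He}_k(x)=\mathbb E(x+\mathrm iG_0)^k$. Since $|\mathrm{He}_k(x_i)|\leq(R+\sqrt q)^k$, we obtain
$$\|S_i\|_*\leq(X_i^6+R+\sqrt q)^{j-1}\leq eX_i^{6(j-1)}.$$
Combining this with (7), (8) and (9) gives
$$\big\|(\Gamma\otimes I^{\otimes(j-1)})H_j(Q)\big\|_*\leq e(1+X^2)X^{6(j-1)}. \tag{10}$$

It remains to treat the directions in which $Q$ is thin. Put $Y=I-\Gamma$, so that $0\preceq Y\preceq I$ and $\operatorname{tr}Y=D$. We have
$$I^{\otimes j}=Y^{\otimes j}+\sum_{k=0}^{j-1}Y^{\otimes k}\otimes\Gamma\otimes I^{\otimes(j-1-k)}.$$
By the symmetry of $H_j(Q)$, each of the last $j$ terms obeys the bound (10).

In an orthonormal eigenbasis of $Y$, each entry of $H_j$ is a polynomial of degree $j$ with $L^2$ norm at most $\sqrt{j!}$. By hypercontractivity [20], its $L^r$ norm is at most $(r-1)^{j/2}\sqrt{j!}$ for $r\geq2$. Hölder's inequality with $r=\kappa+2$ then bounds each entry of $H_j(Q)$ by $eX^j$. Hence $\|Y^{\otimes j}H_j(Q)\|_*\leq eD^jX^j$. Altogether,
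$$\|H_j(Q)\|_*\leq eX^{3j}+ej(1+X^2)X^{6(j-1)}\leq X^{6j}.\qquad\square$$

*Proof of Theorem 3:* Put $X=q\log K+6q+6R$. As a function of $(z,G_0)\in\mathbb R^{n+1}$, the maximum defining $u$ is polyhedral. Its cells $Q_i$ are cones with apex $(0,-R)$. Integration by parts in $z$ gives
$$\mathbb E[uH_j]=\sum_i\mu(Q_i)\,g_i\otimes\mathbb E[H_{j-1}(G)\mid Q_i].$$
The last factor is obtained from $H_{j-1}(Q_i)$ by projecting each factor onto $\mathbb R^n$. Lemma 4 and (7), with $w_i=\pi_i=\mu(Q_i)$, yield $\|\mathbb E[uH_j]\|_*\leq2LX^{6(j-1)}$.

For unit vectors $e_1,\ldots,e_j$, the polynomial $\langle e_1\otimes\cdots\otimes e_j,H_j(z)\rangle$ is the coefficient of $s_1\cdots s_j$ in
$$\prod_{k=1}^n\exp(\zeta_kz_k-\zeta_k^2/2),\qquad\zeta=s_1e_1+\cdots+s_je_j.$$
Extract this coefficient by Cauchy's formula on the circles $|s_1|=\cdots=|s_j|=1/j$. There the displayed function has $L^2$ norm $e^{|\zeta|^2/2}\leq\sqrt e$. Projecting each factor onto polynomials of degree at most $q$ does not change the coefficient and does not increase the norm. Therefore
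$$\big|\big\langle y,\langle e_1\otimes\cdots\otimes e_j,H_j\rangle\big\rangle\big|\leq\sqrt e\,j^j\|y\|_\times.$$
Since $j^j/j!\leq e^j$ and $X\geq12$, the theorem follows. □

## V. CONSTRUCTION OF A PENALTY

We return to the control problem, with $n=dT$. Dividing the rewards and $\delta$ by $M$, we assume $M=1$. For a family $u=(u_t(p))$ in $L^2$, define
$$(\Delta u)_t(p)=(\mathbb E_t-\mathbb E_{t-1})u_t(p).$$
This is the orthogonal projection onto penalties. The penalty constructed in this section serves only as a comparison point and need not be computed.

**Theorem 4.** *Under the assumptions of Theorem 1, there are*
$$q=\lceil C\varepsilon^{-1}\log N\rceil,\qquad B=d\,N^{C\varepsilon^{-1}\log(\varepsilon^{-1}\log N)},$$
*and a penalty $m^\circ$ such that $U(m^\circ)\leq V(1+\varepsilon)+\delta/2$ and, for all $t$, $p$ and $y\in L^2$,*
$$\|m_t^\circ(p)\|_2\leq2T,\qquad|\langle y,m_t^\circ(p)\rangle|\leq B\|y\|_\times.$$

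*Proof:* For an adapted family $u$, with $u_{T+1}=0$, put
$$S_\sigma(u)=\mathbb Eu_1(p_1)+\sum_{t,p,a}\mathbb E\big(r_t(p,a,\sigma G)+\mathbb E_tu_{t+1}(\alpha(p,a))-u_t(p)\big)^+.$$
Telescoping the sum in (1) gives $U(\Delta u)\leq S_1(u)$. Changing every $u_t(p)$ by at most $1/N$ in $L^2$ changes $S_\sigma(u)$ by at most
$$3T|P||A|/N\leq3\delta/16. \tag{11}$$
Set $\varepsilon'=\varepsilon/4$ and
$$s_0=1+\varepsilon',\qquad s_1=1+3\varepsilon',\qquad\bar s=1+\varepsilon.$$

*Step 1: polyhedral value functions.* Start from $v_{T+1}=0$. Given $v_{t+1}$, define for $w\in\mathbb R^{dt}$
$$f_t(p,w)=\max_a\big(r_t(p,a,w)+\mathbb E\,v_{t+1}(\alpha(p,a),w,s_1G_{t+1})\big).$$
By induction, this function is convex and $(T-t+1)$-Lipschitz. Apply Theorem 2 to $f_t(p,\cdot)/(T-t+1)$, with gap $\varepsilon'$ and accuracy $1/(NT)$. We obtain a polyhedral $v_t(p,\cdot)$, again $(T-t+1)$-Lipschitz, such that
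$$\mathbb E(f_t-v_t)^+(p,sG)\leq\frac1N\quad(1\leq s\leq s_1),\qquad\mathbb E(v_t-f_t)^+(p,\bar sG)\leq\frac1N. \tag{12}$$
It has at most $K$ pieces, where $\log K\leq C\varepsilon^{-2}\log^2(Nd)$. The bounds on the intercepts accumulate additively over the dates, so all intercepts have absolute value at most $(Nd)^C$.

Let $V_t$ be the exact value functions at volatility $\bar s$, and put $e_t=\mathbb E\max_p(v_t-V_t)^+(p,\bar sG)$. Since $v_{t+1}$ is convex, replacing $s_1$ by $\bar s$ in the definition of $f_t$ can only increase it. The Bellman equation and (12) therefore give $e_t\leq e_{t+1}+|P|/N$. Hence, for $0\leq s\leq\bar s$,
$$\mathbb Ev_1(p_1,sG)\leq\mathbb Ev_1(p_1,\bar sG)\leq V(\bar s)+\delta/16. \tag{13}$$

*Step 2: random intercepts.* If $(g_i,c_i)$ are the pieces of $v_t(p,\cdot)$, put
$$u_t^\theta(p)=\max_i\big(s_0\langle g_i,G\rangle+\theta c_i\big).$$
For $|\theta-1|\leq\varepsilon'$, the number $s=s_0/\theta$ lies in $[1,s_1]$, and $u_t^\theta(p)=\theta v_t(p,sG)$. By convexity of $v_{t+1}$,
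$$\theta r_t(p,a,sG)+\mathbb E_tu_{t+1}^\theta(\alpha(p,a))-u_t^\theta(p)\leq\theta(f_t-v_t)(p,sG). \tag{14}$$

Let $\Theta=1+G_0/R$, with $G_0$ independent of $G$. Let $\Theta'$ be $\Theta$ conditioned on $|\Theta-1|\leq\varepsilon'$; it has mean $1$. Denote by $u$ and $u'$ the averages of $u^\theta$ over the laws of $\Theta$ and $\Theta'$. Jensen's inequality with weight $\Theta'$ gives
$$\mathbb E\big[\Theta' r_t(p,a,w/\Theta')\big]\geq r_t(p,a,w)\quad\text{for every }w.$$
Averaging (14) and using (12) and (13), we obtain $S_{s_0}(u')\leq V(\bar s)+\delta/8$.

We also have $|u_t^\theta(p)-u_t^1(p)|\leq(Nd)^C|\theta-1|$. For $R=C\varepsilon^{-1}\sqrt{\log(Nd)}$, the Gaussian tail bound gives $|u_t(p)-u_t'(p)|\leq1/N$. By (11),
$$S_{s_0}(u)\leq V(\bar s)+5\delta/16.$$

*Step 3: truncation.* Put $\rho=1/s_0$, and let
$$Of(z)=\mathbb Ef\big(\rho z+\sqrt{1-\rho^2}\,G\big)$$
be the Ornstein–Uhlenbeck operator. It is positive, preserves expectations, commutes with each $\mathbb E_t$, and multiplies Hermite components of degree $j$ by $\rho^j$. Convexity gives $O[r_t(p,a,s_0\,\cdot)]\geq r_t(p,a,\cdot)$. Consequently $S_1(Ou)\leq S_{s_0}(u)$.

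Define $u_t^\circ(p)=\sum_{j=0}^q\rho^ju_t(p)^{(j)}$ and $m^\circ=\Delta u^\circ$. Each $u_t(p)$ is $2T$-Lipschitz, so its standard deviation is at most $2T$. This gives $\|m_t^\circ(p)\|_2\leq2T$ and
$$\|Ou_t(p)-u_t^\circ(p)\|_2\leq2T\rho^q\leq1/N.$$
Another use of (11) proves $U(m^\circ)\leq V(\bar s)+\delta/2$.

Finally, $\mathbb E_t$ maps products to products, so $\|\mathbb E_ty\|_\times\leq\|y\|_\times$. Theorem 3 gives
$$|\langle y,m_t^\circ(p)\rangle|\leq4Tq\big(C\varepsilon^{-1}\log(Nd)\big)^{21q}\|y\|_\times.$$
Since $\log(Nd)\leq(1+\log d)\log N$ and $(1+\log d)^k\leq e\,d\,k!$ for every integer $k\geq0$, the coefficient is at most $B$. □

## VI. LEAST-SQUARES APPROXIMATIONS WITH ADAPTIVE FEATURE SELECTION

Theorem 4 shows that a regression is accurate enough for our purpose if its residual is nearly orthogonal to every product. We now construct features which achieve this.

Order the $n$ scalar coordinates of $G$ by date, and let $\mathcal P_q$ be the space of real polynomials of degree at most $q$ in one variable. A *dictionary* is a chain of spaces $L_0,\ldots,L_n$. The space $L_0$ consists of the constants, $L_k$ consists of functions of the first $k$ coordinates, and
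$$L_{k-1}\subset L_k\subset L_{k-1}\otimes\mathcal P_q.$$
Its *size* is $\dim L_n$.

We store an orthonormal basis of $L_k$ through its coefficients in the tensor basis of $L_{k-1}\otimes\mathcal P_q$. All features can then be evaluated at a point by $n$ matrix multiplications. On $L_n$, the operator $\mathbb E_t$ is the orthogonal projection onto $L_{dt}$, so it is computed exactly by linear algebra.

**Lemma 5.** *Suppose we are given a dictionary of size $s$, a number $\zeta\in(0,1)$, and a measurable function $y:\mathbb R^n\to[0,1]$ which we can evaluate. A randomized procedure constructs a dictionary with $L_k'\supset L_k$, of size at most $s+3n^3/\zeta^2$, such that the orthogonal projection $\Pi$ onto $L_n'$ satisfies*
$$\mathbb E\|y-\Pi y\|_\times\leq\zeta.$$
*The number of operations and evaluations is polynomial in $n,q,s$ and $1/\zeta$.*

*Proof:* Put $r=\lceil2n^2/\zeta^2\rceil$. Suppose that $L_{k-1}'$ has been constructed, and let $(\chi_i)$ be the orthonormal tensor basis of $L_{k-1}'\otimes\mathcal P_q$. For independent standard Gaussian vectors $X,X'\in\mathbb R^k$ and $Y\in\mathbb R^{n-k}$, define
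$$\Xi_{ij}=\mathbb E\big[y(X,Y)\chi_i(X)\,y(X',Y)\chi_j(X')\big].$$
This matrix is positive semidefinite, and its trace is at most $1$ by Bessel's inequality. Each integrand has second moment at most $1$. So polynomially many fresh samples give a symmetric estimate $\widehat\Xi$ whose error $e_k$ in operator norm has expectation at most $\zeta^2/(4n^2)$. The error of an approximate diagonalization can be included in $e_k$.

Let $L_k'$ be spanned by $L_k$, $L_{k-1}'$ and the $r$ leading eigenvectors of $\widehat\Xi$ (all of them if there are fewer). By induction, $\dim L_k'-\dim L_k\leq kr$.

Suppose that $\chi$ lies in the complexification of $L_{k-1}'\otimes\mathcal P_q$, has norm at most $1$, and is orthogonal to $L_k'$. Weyl's eigenvalue inequality gives
$$\mathbb E\big|\mathbb E[y(X,Y)\chi(X)\mid Y]\big|^2=\chi^*\Xi\chi\leq1/r+2e_k. \tag{15}$$

Now let $\psi$ be a product. Define $\psi^{[k]}$ by projecting $\psi_1\cdots\psi_k$ onto $L_k'$ and keeping the remaining factors. Then $\psi^{[0]}=\psi$ and $\psi^{[n]}=\Pi\psi$. Moreover,
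$$\psi^{[k-1]}-\psi^{[k]}=\chi\,\psi_{k+1}\cdots\psi_n,$$
with $\chi$ as in (15). The Cauchy–Schwarz inequality gives
$$|\langle y-\Pi y,\psi\rangle|=|\langle y,\psi-\Pi\psi\rangle|\leq\sum_{k=1}^n\sqrt{1/r+2e_k}.$$
The right side does not depend on $\psi$, and its expectation is at most $\zeta$. □

We can now describe the algorithm. It maintains one dictionary for each of the $J=T|P|$ pairs $(t,p)$. Initially these contain only the constants, and $m^0=0$. Put
$$\lambda=\frac{\delta}{4J},\qquad I=\Big\lceil\frac{16T^2J}{\lambda\delta}\Big\rceil,\qquad\zeta=\frac{\delta}{200JB}.$$
For $k=0,\ldots,I-1$, perform the following steps.

1) For a given noise path, solve the maximization in (1) with penalty $m^k$, breaking ties by a fixed rule. Let $y_t^k(p)$ be the indicator that the maximizing sequence has $p_t=p$. This defines a function of the path which we can evaluate.

2) Enlarge the dictionary of each pair $(t,p)$ by Lemma 5, applied to $y_t^k(p)$.

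3) Estimate the least squares coefficients of $y_t^k(p)$ in the enlarged orthonormal basis by fresh sample averages. Project the estimate onto the unit ball, and call the result $\widehat y_t^k(p)$.

4) Set $m^{k+1}=m^k+\lambda\Delta\widehat y^k$.

Return $m=I^{-1}\sum_{k<I}m^k$ and an independent Monte Carlo estimate $\widehat V$ of $U(m)$.

*Proof of Theorem 1:* We use the $L^2$ inner product on families, summed over $(t,p)$. Every iterate is exactly a penalty, so $U(m)\geq V(1)$. Also $\|m^k\|\leq\lambda I\sqrt J$ and $\|m^\circ\|\leq2T\sqrt J$.

Let $\Pi^k$ be the componentwise projection onto the dictionaries produced in iteration $k$. The dictionaries only grow and are invariant under $\mathbb E_t$, so $\Pi^km^k=m^k$. Using the maximizing sequence for $m^k$ in the definition of $U(m^\circ)$, and then Theorem 4, we find
$$U(m^k)-U(m^\circ)\leq\langle y^k,m^\circ-m^k\rangle\leq\langle\widehat y^k,m^\circ-m^k\rangle+\xi_k,$$
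where
$$\xi_k=B\sum_{t,p}\big\|(y^k-\Pi^ky^k)_t(p)\big\|_\times+\|\Pi^ky^k-\widehat y^k\|\,\|m^\circ-m^k\|.$$
By Lemma 5, the first term has expectation at most $\delta/200$. With a dictionary of size $s$ and $b$ samples, step 3 has mean squared error at most $s/b$ in each component. A polynomial number of samples therefore ensures $\mathbb E\xi_k\leq\delta/100$.

Since $\Delta$ is the orthogonal projection onto penalties,
$$\|m^{k+1}-m^\circ\|^2\leq\|m^k-m^\circ\|^2-2\lambda\langle\widehat y^k,m^\circ-m^k\rangle+\lambda^2J.$$
Summing over $k$ and using the convexity of $U$ gives
$$U(m)-U(m^\circ)\leq\frac{\|m^\circ\|^2}{2\lambda I}+\frac{\lambda J}{2}+\frac1I\sum_{k<I}\xi_k\leq\frac\delta4+\frac1I\sum_{k<I}\xi_k.$$
By Markov's inequality, the last average is at most $\delta/4$ with probability at least $0.96$. On this event, Theorem 4 gives $U(m)\leq V(1+\varepsilon)+\delta$.

The maximum in (1) has $L^2$ norm at most $T(1+\sqrt n)+\sqrt J\|m\|$. By Chebyshev's inequality, $(Nd)^C$ independent paths give $|\widehat V-U(m)|\leq\delta$ with probability at least $0.95$.

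It remains to count operations. We have $I\leq N^C$, and every dictionary has size at most $1+3In^3/\zeta^2$. Each $m^k$ is stored explicitly in the current dictionaries. Evaluating $y^k$ thus requires one evaluation of the features and one dynamic program on $P$, with no call to earlier iterations. The total cost is polynomial in $N,d,q$ and $B$, which gives (2). □

## VII. CONCLUSION

For convex Lipschitz rewards driven by an uncontrolled linear Gaussian environment, regression on adaptively selected features avoids exponential growth in both the dimension and the horizon, provided a fixed relative error in volatility is accepted. Convexity enters through the existence of a simple dual martingale. The fitted functions themselves need not be convex.

The constants are large, and we make no claim about practical performance. Three questions remain: whether the factor $\log\log N$ can be removed from the exponent, whether a policy with a comparable guarantee can be computed at the same cost, and whether the result extends beyond Gaussian noise.

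## References

[1] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283.

[2] R. E. Barlow and F. Proschan. *Mathematical Theory of Reliability*. Wiley, 1965.

[3] C. Bayer, M. Eigel, L. Sallandt, and P. Trunschke. Pricing high-dimensional Bermudan options with hierarchical tensor formats. *SIAM J. Financial Math.*, 14, 2023.

[4] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[5] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 2010.

[6] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

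[7] R. Carmona and J. Hinz. Least squares Monte Carlo approach to convex control problems. Manuscript.

[8] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[9] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

[10] N. El Karoui, M. Jeanblanc-Picqué, and S. E. Shreve. Robustness of the Black and Scholes formula. *Math. Finance*, 8, 1998.

[11] X. Fang and Y. Koike. High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.*, 31, 2021.

[12] D. A. Goldberg and Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

[13] J. Hinz. Optimal stochastic switching under convexity assumptions. *SIAM J. Control Optim.*, 52, 2014.

[14] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

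[15] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] J. Lelong. Dual pricing of American options by Wiener chaos expansion. *SIAM J. Financial Math.*, 9, 2018.

[18] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. System Sci.*, 50, 1995.

[19] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807. Springer, 2003.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

[22] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[23] J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 66, 1998.

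[24] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance*, 12, 2002.

[25] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[26] J. Ye and H. Y. Wong. Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080.

[27] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
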